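# A short proof that the 1/N investment strategy is optimal under high model ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pflug, Pichler and Wozabal (2012) showed that fully invested portfolios which minimize worst case risk over a Kantorovich (Wasserstein) ball tend to the uniform portfolio as the radius grows. Their theorem concerns convex, law invariant risk functionals on $L^p$ whose dual maximizers have a constant positive norm, and it includes explicit bounds for $p=1$ and $p=2$. We give a short proof of the entire theorem. The possible losses of a portfolio fill a ball in $L^p$. Along rays from the uniform portfolio, we compare how fast the center of this ball moves with how fast its radius grows.

The proof returns the original bound for $p=1$ and improves the one for $p=2$. Both resulting bounds are sharp within the class. With a possibly larger constant, the comparison needs no convexity: for $p=1$ and a sufficiently large radius, the uniform portfolio is optimal for all law invariant functionals at once.

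*JEL classification:* C61, D81, G11

*Keywords:* Model ambiguity; Naive diversification; Wasserstein distance

## 1. Introduction

An investor who spreads her wealth evenly over $N$ assets ignores everything she knows about them. Yet this rule performs well against optimized portfolios (DeMiguel et al., 2009), and many savers follow it (Benartzi and Thaler, 2001). Pflug et al. (2012, Proposition 3) offered a rational explanation. If the investor minimizes her worst case risk over a Kantorovich ball of loss distributions, her decisions approach the uniform portfolio as the ball grows. The contribution of this paper is a short proof of their theorem, including its explicit bounds.

We keep their setting. The budget constraint is the only restriction on the weights, the alternative distributions may have any support, and the reference measure has a finite $p$th moment. The theorem applies to convex, law invariant functionals whose dual maximizers have a constant positive norm.

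The original proof has two halves. The first shows that the worst case risk equals the nominal risk plus a multiple of the norm of the portfolio. It establishes a Lipschitz estimate and then constructs measures which attain it, separately for $p>1$ and $p=1$. The second half compares every portfolio with the uniform one. It bounds a quotient of norms for $p=1$ and $p=2$, and intersects a decreasing sequence of compact sets for the other exponents.

Later work has mostly revisited the first half. Wozabal (2014) develops the closed form for further risk functionals. Mao et al. (2022) and Wu et al. (2022) show that a linear image of a Kantorovich ball is a one-dimensional Kantorovich ball. The one-dimensional problem is studied through conjugate functions and quantile representations by Righi (2024), and for non-convex distortion functionals by Liu et al. (2026). Zhang et al. (2022) obtain closed forms from transport duality and a minimax theorem.

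The limit of the optimal portfolios has also been derived in other settings. Mohajerin Esfahani and Kuhn (2018, Proposition 7.2) treat a mean-CVaR problem and refer to the original paper for explicit bounds. Carassus and Wiesel (2023) consider expected utility, and Pardhi and Deo (2026) consider spectral risk at extreme tail levels. We know of no other proof of the complete theorem.

Our argument is geometric. The losses that a portfolio $w$ can suffer fill a ball in $L^p$, centered at its nominal loss, with radius proportional to $\|w\|_q$. When $w$ moves away from the uniform portfolio along a ray, the center moves at a speed that does not depend on the level of ambiguity, while the radius grows at a speed proportional to that level. Under high ambiguity the balls are therefore nested, and moving outward cannot help, whatever the risk functional. For the functionals of Pflug et al. (2012), a single dual variable controls the effect of moving the center, and this gives their constants.

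All exponents are handled together, apart from an elementary estimate for the vector norm. The Lipschitz estimate, the construction of worst case measures and the intersection argument are no longer needed. Neither are transport duality, minimax theorems or quantile representations.

Several ingredients are known. Lemma 1 is the projection property of Mao et al. (2022) and Wu et al. (2022), written for random variables; see also Carassus and Wiesel (2023, Lemma 7.2). The direction of perturbation in its proof already occurs in Pflug et al. (2012), to whom formula (7) is due. We derive that formula by the familiar device of exchanging two suprema (compare Righi, 2024). Weighing the slope of a penalty against that of an objective is the idea of exact penalization (Clarke, 1983). What we add is the comparison along rays, together with the improved bound for $p=2$ and the extension to arbitrary functionals, neither of which we have seen elsewhere.

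Section 2 describes the decision problem, and Section 3 contains the proof. Section 4 shows that the explicit bounds are sharp, and Section 5 concludes.

## 2. Portfolio choice under ambiguity

Let $N\ge2$, $1\le p<\infty$ and $1/p+1/q=1$. A portfolio is a vector $w\in\mathbb R^N$ with $\langle w,\mathbf 1\rangle=1$, and $w^u=\mathbf 1/N$ is the uniform portfolio. Random variables are defined on a probability space $(\Omega,\sigma,\mu)$ which carries a uniformly distributed variable. We write $\|\cdot\|_p$ for the vector norm and set $\|X\|_{L^p}=\mathbb E(\|X\|_p^p)^{1/p}$ for random vectors as well as random variables.

The asset losses have a reference distribution $P$ on $\mathbb R^N$ with finite $p$th moment, and $X^Q$ denotes a fixed random vector with distribution $Q$. The Kantorovich distance is

$$d_p(P,Q)=\inf_\pi\Big(\int\|x-y\|_p^p\,d\pi(x,y)\Big)^{1/p},$$

where $\pi$ ranges over the measures with marginals $P$ and $Q$. A risk functional $\mathcal R:L^p\to\mathbb R$ is called version independent, or law invariant, if $\mathcal R(Y)$ depends only on the distribution of $Y$. Given such a functional and a level of ambiguity $\kappa>0$, the investor solves

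$$\min_{\langle w,\mathbf 1\rangle=1}F(w),\qquad F(w)=\sup_{d_p(P,Q)\le\kappa}\mathcal R(\langle X^Q,w\rangle).\tag{1}$$

Two textbook facts translate (1) into random variables. The infimum defining $d_p$ is attained (Villani, 2009, Theorem 4.1), and every Borel probability measure on a Euclidean space is the distribution of a function of a uniform variable (Kallenberg, 2002, Lemma 3.22). Hence the measures $Q$ in (1) are exactly the distributions of $X+\Delta$, where $X\sim P$ and $\|\Delta\|_{L^p}\le\kappa$.

The main result concerns functionals of the form

$$\mathcal R(Y)=\max_{Z\in\mathcal Z}\{\mathbb E(YZ)-R(Z)\},\qquad \|Z\|_{L^q}=C>0\ \text{ for all }Z\in\mathcal Z,\tag{2}$$

with $\mathcal Z\subseteq L^q$ and $R:\mathcal Z\to\mathbb R$. Such functionals are convex.

Pflug et al. (2012) take the maximum over all of $L^q$ and assume, in their conditions (8) and (15), that every maximizer has norm $C$. Letting $\mathcal Z$ be the set of all these maximizers gives (2). The value $C=0$ has to be excluded there too, since it makes $\mathcal R$ constant and every portfolio optimal.

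**Example 1** (Conditional Value-at-Risk). For $0<\alpha<1$, the functional $\mathrm{CVaR}_\alpha$ has the form (2) with $p=1$, $R=0$, $\mathcal Z=\{\mathbb 1_A/(1-\alpha):\mu(A)=1-\alpha\}$ and $C=1/(1-\alpha)$.

**Example 2** (Markowitz functional). For $\gamma\ge0$, the functional $\mathbb E(Y)+\gamma\sqrt{\mathrm{Var}(Y)}$ has the form (2) with $p=2$, $R=0$, $\mathcal Z=\{1+\gamma V:\mathbb E(V)=0,\ \|V\|_{L^2}=1\}$ and $C=\sqrt{1+\gamma^2}$.

## 3. Uniform investment as a consequence of growing loss sets

We first identify the losses to which a portfolio is exposed. Let $B(W,r)$ denote the closed ball in $L^p$ with center $W$ and radius $r$.

**Lemma 1.** *For every version independent $\mathcal R$ and every portfolio $w$,*

$$F(w)=\sup_{X\sim P}\ \sup\big\{\mathcal R(Y):Y\in B(\langle X,w\rangle,\kappa\|w\|_q)\big\}.\tag{3}$$

**Proof.** It suffices to show that the variables $\langle\Delta,w\rangle$ with $\|\Delta\|_{L^p}\le\kappa$ fill $B(0,\kappa\|w\|_q)$. They lie in this ball by Hölder's inequality. Conversely, choose $v\in\mathbb R^N$ with $\|v\|_p=1$ and $\langle v,w\rangle=\|w\|_q$. Any $\eta$ in the ball is obtained from $\Delta=\eta v/\|w\|_q$. $\square$

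Every portfolio can be written as $w^u+th$, where $t\ge0$ is its distance from $w^u$ and $h$ belongs to the compact set of directions

$$H=\{h\in\mathbb R^N:\langle h,\mathbf 1\rangle=0,\ \|h\|_q=1\}.$$

The next Lemma tells how fast the radius in (3) grows along these rays.

**Lemma 2.** *For every $D>0$ there is an $s>0$ such that*

$$\|w^u+th\|_q-\|w^u+Dh\|_q\ge s\,(t-D)\qquad\text{for all }h\in H,\ t\ge D.\tag{4}$$

*For $p=2$ one can take $s=(1+1/(ND^2))^{-1/2}$. For $p=1$ one can take $s=1/(N-1)$, and $D=0$ is allowed.*

**Proof.** The function $\varphi(t)=\|w^u+th\|_q$ is convex, so we only need $\varphi'(D)\ge s$ for its right derivative.

If $p=1$, some entry of $h$ is $\pm1$ and the entries sum to zero, so some entry is at least $1/(N-1)$. Thus $\varphi(t)\ge\varphi(0)+t/(N-1)$, and $\varphi'(D)\ge\varphi'(0)\ge1/(N-1)$.

If $p>1$, strict convexity of $x\mapsto|x|^q$ gives $\varphi(D)>\varphi(0)$. Hence $\varphi'(D)\ge(\varphi(D)-\varphi(0))/D>0$, and this quotient has a positive minimum over $H$. For $p=2$, simply differentiate $\varphi(t)=(1/N+t^2)^{1/2}$. $\square$

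The two Lemmas already explain the role of the uniform portfolio, without any reference to (2).

**Proposition 1.** *Let $\mathcal R$ be any version independent functional. Let $D$ and $s$ satisfy (4), and suppose that $\kappa s>\bar M:=\|X^P\|_{L^p}$. Then*

$$F(w^u+Dh)\le F(w^u+th)\qquad\text{for all }h\in H,\ t>D.$$

*In particular, $w^u$ solves (1) if $p=1$ and $\kappa>(N-1)\bar M$.*

*If, in addition, $\mathcal R(Y+c)=\mathcal R(Y)+c$ for all constants $c$ and $F$ is finite at some portfolio, then every solution $w^*$ of (1) satisfies $\|w^*-w^u\|_q\le D$.*

**Proof.** Fix $X\sim P$ and pass from $w^u+Dh$ to $w^u+th$. The center of the ball in (3) moves by $(t-D)\|\langle X,h\rangle\|_{L^p}\le\bar M(t-D)$, while the radius grows by at least $\kappa s(t-D)$. By the triangle inequality, the second ball contains the first, even after the first is shifted by the constant $c=(\kappa s-\bar M)(t-D)>0$.

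The unshifted inclusion proves the first claim. Under the additional assumptions, the shifted inclusion gives $F(w^u+Dh)+c\le F(w^u+th)$, so $w^u+th$ is not optimal. $\square$

The additional assumptions hold, for instance, for the Value-at-Risk at a level $\alpha\in(0,1)$, which is not convex. Finiteness of $F$ follows from Markov's inequality.

The bounds of Pflug et al. (2012) involve a moment of $X^P$ on the support of a dual variable only. To obtain them, we repeat the comparison and measure the motion of the center by that variable. The following proof relies on Lemmas 1 and 2 but not on Proposition 1.

**Proposition 2** (Main theorem). *Let $\mathcal R$ be version independent and of the form (2). Let $Z_0$ be any maximizer in (2) at $Y=\langle X^P,w^u\rangle$, and put*

$$M=\mathbb E\big(\|X^P\|_p^p\,\mathbb 1_{\{Z_0\ne0\}}\big)^{1/p}.$$

*In each of the following cases, problem (1) has a solution, and the conclusion holds for every solution $w^*$.*

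1. *If $p=1$ and $\kappa>(N-1)M$, then $w^*=w^u$.*

2. *If $p=2$ and $D>0$, then $\|w^*-w^u\|_2\le D$ whenever*
$$\kappa>\Big(1+\frac1{ND^2}\Big)^{1/2}M.\tag{5}$$

3. *For any $1\le p<\infty$ and $D>0$, we have $\|w^*-w^u\|_q\le D$ whenever $\kappa>M/s$, with $s$ from Lemma 2. Hence the optimal portfolios converge to $w^u$ as $\kappa\to\infty$.*

**Proof.** In all three cases, $\kappa s>M$ for a pair $D,s$ satisfying (4), with $D=0$ in the first case.

Since $\sup_{\|\eta\|_{L^p}\le r}\mathbb E(\eta Z)=r\|Z\|_{L^q}$, exchanging two suprema gives

$$\sup_{Y\in B(W,r)}\mathcal R(Y)=\sup_{Z\in\mathcal Z}\{\mathbb E(WZ)-R(Z)+r\|Z\|_{L^q}\}=\mathcal R(W)+Cr.\tag{6}$$

By version independence, (3) therefore reads

$$F(w)=\mathcal R(\langle X^P,w\rangle)+C\kappa\|w\|_q.\tag{7}$$

Fix $h\in H$ and let $f(t)=\mathcal R(\langle X^P,w^u+th\rangle)$. Inserting $Z_0$ in (2) and applying Hölder's inequality on $\{Z_0\neq0\}$, we get

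$$f(t)-f(0)\ge t\,\mathbb E\big(Z_0\langle X^P,h\rangle\big)\ge-CMt\qquad(t\ge0).$$

As $f$ is convex, its slope over $[D,t]$ is at least its slope over $[0,t]$, and so at least $-CM$. Together with (4) and (7), this yields

$$F(w^u+th)-F(w^u+Dh)\ge C(\kappa s-M)(t-D)>0\qquad(t>D).$$

Thus every portfolio farther than $D$ from $w^u$ is strictly worse than one at distance $D$. The remaining portfolios form a compact set. On it $F$ attains its minimum, because the right side of (7) is finite and convex on $\mathbb R^N$, hence continuous. $\square$

Proposition 2 contains Proposition 3 of Pflug et al. (2012). The variable $Z$ in their bounds is our $Z_0$, as one sees from their inequality (18), which they apply with $w^1=w^u$. The three parts compare as follows:

- Part 1 has their threshold and adds uniqueness.
- Their condition for $p=2$ requires $\kappa$ to be at least $M$ times the sum of the square root in (5) and a further positive term. Since $\kappa>0$, it implies (5). The further term in their proof is $1/(\sqrt N\,D)$, so (5) roughly halves the required ambiguity for small $D$.
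- Part 3 with $D=\epsilon/2$ is their third statement.

We have not used their assumptions that $R$ is convex, that the nominal problem is bounded from below, or that $|Z|$ takes only the values $0$ and $C$ when $p=1$.

## 4. Sharpness of the bounds

Two examples with a deterministic reference loss show that parts 1 and 2 of Proposition 2 cannot be improved in terms of $N$ and $M$ alone.

### 4.1. Conditional Value-at-Risk

Let $p=1$, $\mathcal R=\mathrm{CVaR}_\alpha$ and $X^P=(1,0,\dots,0)$. Then $M=1-\alpha$, and (7) becomes $F(w)=w_1+\kappa\|w\|_\infty/M$. The portfolio $w$ which avoids the first asset and weights the others equally satisfies

$$F(w)-F(w^u)=\frac1N\Big(\frac{\kappa}{(N-1)M}-1\Big).$$

So $w^u$ is not optimal for any $\kappa<(N-1)M$.

### 4.2. Expected loss

For $p=2$ and $\kappa>M$, solving (5) for $D$ gives

$$\|w^*-w^u\|_2\le\frac{M}{\sqrt{N(\kappa^2-M^2)}}.\tag{8}$$

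Let $\mathcal R=\mathbb E$, which is Example 2 with $\gamma=0$, and let $X^P=x$ for some $x\in H$. Then $C=M=1$ and

$$F(w^u+th)=t\langle x,h\rangle+\kappa\,(1/N+t^2)^{1/2}.$$

For $\kappa>1$, the minimum is attained at $h=-x$ and $t=(N(\kappa^2-1))^{-1/2}$. Hence (8) holds with equality.

## 5. Conclusion

We proved the theorem of Pflug et al. (2012), for version independent functionals with dual variables of constant norm, by following the ball of possible losses along rays from the uniform portfolio. The argument keeps their threshold for $p=1$ and gives the sharp bound for $p=2$.

It also separates the roles of the assumptions. The advantage of the uniform portfolio comes from the ambiguity set: under high ambiguity, a portfolio far from $w^u$ is exposed to every loss that can befall a suitable portfolio closer to $w^u$. The dual representation serves to make this advantage strict, to guarantee that a solution exists, and to replace the full moment $\bar M$ by the restricted moment $M$.
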